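# Exact Retrieval of Optimal Transport from Unbalanced Optimal Transport: Sharp Thresholds for the Marginal Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced Optimal Transport (UOT) replaces the marginal constraints of Optimal Transport (OT) between two $n$-point measures by Kullback-Leibler penalties of weight $\tau$. Nguyen et al. (2023) retrieve an $\varepsilon$-approximate OT plan from UOT with $\tau$ of order $n/\varepsilon$. We ask at which finite $\tau$ the UOT solution already reveals the *exact* OT plan and distance. For every pair of measures, we determine the worst-case threshold in closed form. For random measures and a fixed cost, the threshold is at most of order $n^2$, and this order is attained. Our main result shows that it drops to order $\log n$ when the costs are also random. For measures uniform on the simplex and independent uniform or exponential costs, retrieval is exact with probability $n^{-c_0/\tau}+o(1)$, uniformly in $\tau\ge1$, for an explicit constant $c_0$.

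## 1 Introduction

OT compares two probability measures through the cheapest way of moving one onto the other. UOT (Chizat et al., 2018) allows the marginals to deviate at a price, and it often serves as a robust substitute for OT. We study what this substitution loses.

**Notations:** $\Delta^n$ is the probability simplex in $\mathbb R^n$. We write $\operatorname{osc}(C)=\max C_{ij}-\min C_{ij}$ and $\operatorname{logit}p=\log\frac p{1-p}$. The symbol $\lesssim$ hides a constant, and "whp" means with probability tending to one. The letter $L$ stands for a bound $(\log n)^{O(1)}$, whose exponent may change from line to line.

**Unbalanced Optimal Transport:** Let $\mathbf a,\mathbf b\in\Delta^n$ have positive entries, and let $\Pi(\mathbf a,\mathbf b)$ be their set of couplings. With $\mathbf{KL}(x\|y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$, the two problems are
$$\min_{X\ge0}\ \langle C,X\rangle+\tau\,\mathbf{KL}(X\mathbf 1\|\mathbf a)+\tau\,\mathbf{KL}(X^\top\mathbf 1\|\mathbf b),\tag{1}$$
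$$\mathbf{OT}(\mathbf a,\mathbf b)=\min_{X\in\Pi(\mathbf a,\mathbf b)}\langle C,X\rangle.\tag{2}$$
Adding a constant to $C$ only rescales the minimizers of (1).

**Definition 1.** UOT is *exact at $\tau$* if the support of every minimizer of (1) contains the support of an optimal plan of (2).

In that case the OT distance is given by formula (3) below. For generic costs the support is a forest, and the OT plan is read off it by peeling leaves.

### 1.1 Open Problems and Motivation

**Approximate retrieval:** Nguyen et al. (2023) raised the question of retrieving OT from UOT. They bound the marginal error by $2n\|C\|_\infty/\tau$, and their projection method takes $\tau\approx16n\|C\|_\infty^2/\varepsilon$. For quadratic penalties, Blondel et al. (2018) give an error bound of order $1/\tau$, and Chapel et al. (2021) follow the solution path to $\tau=\infty$. These error bounds vanish only in the limit.

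**Size of the threshold:** The theory of exact regularization (Mangasarian and Meyer, 1979; Friedlander and Tseng, 2007), applied to the dual problem, suggests that a finite $\tau$ suffices. Its thresholds are expressed through instance-dependent multipliers. Simplex-type solvers for (1) are now available (Agazzotti et al., 2026), but we know of no estimate of the $\tau$ at which their output determines the OT solution.

**Typical instances:** The synthetic experiments of Nguyen et al. use random masses and independent uniform costs. It is natural to ask whether $\tau$ must grow polynomially in $n$ on such data.

### 1.2 Contributions

- We find the exact worst-case threshold for every pair of measures (Theorem 5).
- We show that its order is $n^2$ for random measures and the worst fixed cost (Theorem 7).
- We prove a limit law at the scale $\log n$ for random measures and random costs (Theorem 8). The proof rests on an exact finite-$n$ description of the optimal OT solution in this model (Lemmas 4 and 9).

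| Result | Masses | Bounded costs | Penalty $\tau$ | Retrieval |
|---|---|---|---|---|
| Nguyen et al. (2023) | arbitrary | arbitrary | $O(n/\varepsilon)$ | error $\varepsilon$ |
| Corollary 6 | uniform | worst case in $[0,1]$ | $\sim n/2$ | exact |
| Theorem 7 | random | worst fixed | $\Theta(n^2)$ | exact |
| Theorem 8 | random | i.i.d. uniform | $\Theta(\log n)$ | exact |

**Paper Organization:** Section 2 gives the background. Section 3 treats arbitrary costs, Section 4 treats random costs, and Section 5 concludes. The appendices contain the estimates on random trees.

## 2 Background

### 2.1 Optimality Conditions

**Lemma 2.** *A matrix $X\ge0$ minimizes (1) if and only if its marginals $\mathbf r,\mathbf c$ are positive and the potentials $u_i=\tau\log(a_i/r_i)$, $v_j=\tau\log(b_j/c_j)$ satisfy $u_i+v_j\le C_{ij}$, with equality on the support of $X$. All minimizers have the same marginals. If the support of a minimizer carries some $Y\in\Pi(\mathbf a,\mathbf b)$, then $Y$ is optimal for (2) and*
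$$\mathbf{OT}(\mathbf a,\mathbf b)=\tau\sum_ia_i\log\frac{a_i}{r_i}+\tau\sum_jb_j\log\frac{b_j}{c_j}.\tag{3}$$

**Proof.** A zero marginal gives a directional derivative of $-\infty$. At positive marginals the partial derivatives are $C_{ij}-u_i-v_j$, which proves the first claim. The second follows from strict convexity of $\mathbf{KL}$. The third is complementary slackness for (2). ∎

Suppose $(\mathbf u,\mathbf v)$ is feasible and every row and column has a tight entry. If $(i',j)$ is tight, then $u_i-u_{i'}\le C_{ij}-C_{i'j}$. Hence $\mathbf u$, and likewise $\mathbf v$, has oscillation at most $\operatorname{osc}(C)$. Define $\hat{\mathbf a},\hat{\mathbf b}\in\Delta^n$ by $\hat a_i\propto a_ie^{-u_i/\tau}$ and $\hat b_j\propto b_je^{-v_j/\tau}$. For nonempty proper subsets $I,J$ we obtain
$$|\operatorname{logit}\hat a(I)-\operatorname{logit}a(I)|,\quad|\operatorname{logit}\hat b(J)-\operatorname{logit}b(J)|\ \le\ \operatorname{osc}(C)/\tau.\tag{4}$$

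### 2.2 Generic Costs and Spanning Trees

We identify matrix entries with edges of the complete bipartite graph on rows and columns. Call $C$ *generic* if no cycle has alternating cost sum zero. Tight entries then always form a forest.

A spanning tree $T$ determines potentials that are tight on $T$, up to the shift $(\mathbf u+t,\mathbf v-t)$. Call $T$ *admissible* if these potentials are feasible. Let $\mathcal K_T\subset\Delta^n\times\Delta^n$ be the set of marginals of probability matrices supported on $T$.

**Lemma 3.** *Let $C$ be generic, $T$ admissible, and $(\mathbf a,\mathbf b)$ interior to $\mathcal K_T$. Then the OT plan is unique and has support $T$. UOT is exact at $\tau$ if and only if the pair $(\hat{\mathbf a},\hat{\mathbf b})$ formed from the potentials of $T$ is interior to $\mathcal K_T$.*

**Proof.** The tight entries are exactly $T$, and a matrix supported on a tree is determined by its marginals. This gives the first claim.

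Shift the potentials so that $\sum_i a_ie^{-u_i/\tau}=\sum_j b_je^{-v_j/\tau}$. If $(\hat{\mathbf a},\hat{\mathbf b})$ is interior to $\mathcal K_T$, Lemma 2 shows that a multiple of the corresponding matrix is the unique minimizer of (1). Conversely, a minimizer that is positive on $T$ has the potentials of $T$. Its support is therefore $T$, and its normalized marginals are $(\hat{\mathbf a},\hat{\mathbf b})$. ∎

The next lemma is a probabilistic reading of a classical fact: triangulations of a product of two simplices are unimodular (De Loera et al., 2010; see also Balinski and Russakoff, 1984).

**Lemma 4.** *Let $C$ be generic and $(\mathbf a,\mathbf b)$ uniform on $\Delta^n\times\Delta^n$. There are $\binom{2n-2}{n-1}$ admissible trees, and the support $T$ of the OT plan is uniform among them. Given $T$, the nonzero entries of the plan are uniform on $\Delta^{2n-1}$.*

**Proof.** The sets $\mathcal K_T$ of admissible trees cover $\Delta^n\times\Delta^n$, because (2) has an optimal basis. Their interiors are disjoint by Lemma 3. The marginal map $\Delta^{2n-1}\to\mathcal K_T$ is an affine bijection, and both it and its inverse have integer coefficients. So each $\mathcal K_T$ has lattice volume $1/(2n-2)!$, while $\Delta^n\times\Delta^n$ has lattice volume $1/((n-1)!)^2$. ∎

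## 3 Exact Retrieval for Arbitrary Costs

### 3.1 Arbitrary Measures

Define
$$\Gamma(\mathbf a,\mathbf b)=\min\{\operatorname{logit}a(I)-\operatorname{logit}b(J):\ 0<b(J)<a(I)<1\},$$
with $\min\emptyset=\infty$.

**Theorem 5.** *Let $\omega>0$. UOT is exact at $\tau$ for every $C$ with $\operatorname{osc}(C)\le\omega$ if and only if $\tau>2\omega/\Gamma(\mathbf a,\mathbf b)$.*

**Proof.** Let $\tau>2\omega/\Gamma$ and let $X$ minimize (1). Take a nonempty set $I$ of rows, with neighborhood $J$ in the support of $X$, and suppose that $a(I)>b(J)$. Both sets are nonempty and proper, because the marginals of $X$ are positive. Since $\hat a(I)\le\hat b(J)$, (4) gives $\operatorname{logit}a(I)-\operatorname{logit}b(J)\le2\omega/\tau<\Gamma$, a contradiction. By Hall's condition the support carries a coupling of $(\mathbf a,\mathbf b)$, and Lemma 2 applies.

Now let $\tau\le2\omega/\Gamma$ and let $I,J$ attain $\Gamma$. Put $C=\omega$ on $I\times J^c$ and $C=0$ elsewhere. Take potentials that are constant on blocks:
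$$u_I=-v_J=\frac\tau2\log\frac{a(I)}{b(J)},\qquad u_{I^c}=-v_{J^c}=\frac\tau2\log\frac{a(I^c)}{b(J^c)}.$$
They are feasible, since $u_I+v_{J^c}=\tau\Gamma/2\le\omega$ and $u_{I^c}+v_J<0$. The masses $a_ie^{-u_i/\tau}$ and $b_je^{-v_j/\tau}$ balance on $I\times J$ and on $I^c\times J^c$. By Lemma 2, some minimizer is supported on these two blocks. They carry no coupling of $(\mathbf a,\mathbf b)$. ∎

**Corollary 6.** *If all masses are multiples of $1/N$, then UOT is exact at every $\tau\ge N\omega/2$. For uniform masses and odd $n\ge3$, the threshold in Theorem 5 equals $\omega/\log\frac{n+1}{n-1}\sim n\omega/2$.*

**Proof.** The derivative of $\operatorname{logit}$ exceeds $4$ except at $1/2$, so $\Gamma>4/N$. For uniform masses the minimum is attained at $|I|=(n+1)/2$ and $|J|=(n-1)/2$. ∎

### 3.2 Random Measures

**Theorem 7.** *Let $(\mathbf a,\mathbf b)$ be uniform on $\Delta^n\times\Delta^n$. For every generic $C$, UOT is exact at $\tau$ with probability at least $1-2n^2\operatorname{osc}(C)/\tau$. Conversely, for every $\tau\ge n$ there is a generic $C$ with $\operatorname{osc}(C)\le2$ for which this probability is at most $e^{-cn^2/\tau}+o(1)$, where $c>0$ is absolute.*

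**Proof.** Each entry on $T$ has the form $a(I)-b(J)$. By (4), it changes by at most $\operatorname{osc}(C)/(2\tau)$ on passing to $(\hat{\mathbf a},\hat{\mathbf b})$. By Lemma 4, each of the $2n-1$ entries is at most $x$ with probability at most $(2n-2)x$. Lemma 3 and a union bound prove the first claim.

For the converse, take $C_{ij}=\mathbb 1\{i>n/2\}+\epsilon C'_{ij}$, with $C'$ generic and strictly Monge. The optimal tree is given by the northwest corner rule, so it records how the partial sums $A_k$ of $\mathbf a$ interleave with those of $\mathbf b$. Letting $\epsilon\to0$ at fixed $n$ and $\tau$, we may compute with $\hat{\mathbf b}=\mathbf b$ and $u_i=\mathbb 1\{i>n/2\}$.

Whp, $\hat A_k-A_k\gtrsim1/\tau$ for $n/4\le k\le n/2$, and a constant fraction of these $k$ have $a_{k+1}\ge1/n$. The union of the intervals $[A_k,\hat A_k]$ then has length $\gtrsim n/\tau$. The partial sums of $\mathbf b$ form $n-1$ independent uniform points, and exactness requires all of them to miss this union. ∎

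## 4 Exact Retrieval for Random Costs

### 4.1 List of Quantities and Assumptions

**(A1)** The pair $(\mathbf a,\mathbf b)$ is uniform on $\Delta^n\times\Delta^n$.

**(A2)** The costs are i.i.d., independent of $(\mathbf a,\mathbf b)$, and either uniform on $[0,1]$ or exponential with mean one.

Let $\psi(y)=2\log\frac{1-y}y$. Let $\phi\in L^2\big((0,1),\frac{dy}{1-y}\big)$ solve
$$\phi(y)=\int_0^{1-y}\big[\psi(y)-\psi(z)-\phi(z)\big]\frac{dz}{1-z}.\tag{5}$$
The solution exists and is unique. Indeed, the operator with kernel $\mathbb 1\{y+z<1\}$ on this space is self-adjoint, with squared Hilbert-Schmidt norm $\pi^2/6<2$. It fixes $h(y)=1-y$, so $-1$ cannot also be an eigenvalue. The term involving $\psi$ lies in the space, being $O(\log^2y)$ near $0$ and $O((1-y)|\log(1-y)|)$ near $1$. Set
$$\sigma^2=\iint_{y+z<1}\Big[(\psi(y)-\psi(z))^2+(\psi(y)-\psi(z)-\phi(z))^2\Big]\frac{dy\,dz}{1-z},\qquad c_0=\frac{\sqrt3\,\sigma}{2\pi}\in(0,\infty).$$

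**Theorem 8.** *Under (A1) and (A2),*
$$\lim_{n\to\infty}\ \sup_{\tau\ge1}\ \Big|\,\mathbb P(\text{UOT is exact at }\tau)-n^{-c_0/\tau}\Big|=0.$$

Thus $\tau=s\log n$ succeeds with limiting probability $e^{-c_0/s}$, while every fixed $\tau\ge1$ fails whp. For costs uniform on another interval, divide $\tau$ by its length. A truncated Legendre expansion suggests $c_0\approx6.4$; this numerical value is not used below.

### 4.2 Properties of the Optimal Tree

In this subsection the costs are exponential. Let $T$ be the optimal tree and $(\mathbf u,\mathbf v)$ its potentials. Place row $i$ at the point $u_i$ of the real line and column $j$ at $-v_j$. Let $H$ be the graph joining each row to all columns below it, and let $d_x$ be the degree of $x$ in $H$.

The tree count in the next proof is due to Ehrenborg and van Willigenburg (2004). The bijection is of the type introduced by Joyal (1981); see also Burns (2003).

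**Lemma 9.** *The order of the $2n$ points is uniform among orders whose lowest point is a column and whose highest point is a row. Given the order, the gaps are independent exponentials. A gap with $N_\uparrow$ rows above it and $N_\downarrow$ columns below it has rate $N_\uparrow N_\downarrow$. Given the potentials, $T$ is a uniform spanning tree of $H$.*

**Proof.** Integrate out the costs outside $T$ and use Lemma 4. The joint density of $T$ and the potentials, modulo shift, is
$$\binom{2n-2}{n-1}^{-1}\exp\Big(-\sum_{i,j}(u_i+v_j)_+\Big)\,\mathbb 1\{T\subset H\}.\tag{6}$$
This proves the last claim. The graph $H$ is connected exactly for the stated orders. The sum in (6) equals $\int N_\uparrow N_\downarrow$, which gives the law of the gaps.

To count spanning trees, consider *mappings* in which each vertex other than the two extreme ones points to a neighbor in $H$. Open every cycle by deleting the arc that enters its lowest column. Concatenate the resulting paths in decreasing order of their first columns. Put the highest row at the start and the lowest column at the end. The new arcs lie in $H$, since a row adjacent to a column is adjacent to all lower columns. The result is a spanning tree.

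Conversely, take the tree path between the two extreme vertices and cut it before each column that is a new minimum. Each intermediate block closes into a cycle, by the same adjacency property. These operations are inverse to each other, so $H$ has $\prod_xd_x/n^2$ spanning trees.

The probability of an order is therefore proportional to $\prod_xd_x/\prod_{\rm gaps}N_\uparrow N_\downarrow$. Pair each gap with the point just above it. A row contributes $1/N_\uparrow$ and a column contributes $1/N_\downarrow$. The product of these factors is $1/(n!\,(n-1)!)$ for every order, and the unpaired lowest column has degree $n$. ∎

Rank rows from the top and columns from the bottom. The *type* $y_x$ of a vertex is its rank divided by $n$. Shift the $n$-th point to the origin, and write $U_x=nu_i$ for a row and $U_x=nv_j$ for a column.

**Lemma 10.** *Whp, $|d_x-n(1-y_x)|\le n^{0.6}$ and $|U_x|\le L$ for all $x$, and $\sum_x1/d_x\le L$. Moreover, $|U_x-\psi(y_x)|\le n^{-0.1}$ whenever $n^{-0.1}\le y_x\le1-n^{-0.1}$.*

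**Proof.** By Hoeffding's inequality for sampling without replacement, whp the $t$ lowest points contain $t/2+O(\sqrt t\log n)$ columns for all $t$. The same holds for rows among the $t$ highest points. This gives both degree estimates. It also bounds the sum of the conditional means of the gaps by $L/n$, so Markov's inequality gives $|U_x|\le L$.

Put $s=t/2n$. If $\min(s,1-s)\ge n^{-0.1}/2$, then $n$ times the $t$-th gap has conditional mean $(1+O(n^{-0.4}))/(ns(1-s))$. The variances of these scaled gaps sum to $O(n^{-0.9})$. Summing the means and applying Kolmogorov's inequality proves the last claim. ∎

### 4.3 Proof of the Limit Law

By Lemma 4, the OT plan is proportional to a vector of *marks* $(\xi_e)_{e\in T}$, which are i.i.d. standard exponentials given $(T,U)$. For an edge $f=(i,j)$, set
$$D_f=U_i-U_j,\qquad\lambda=\frac{\sum_f\xi_fD_f}{\sum_f\xi_f},\qquad\zeta_f=\xi_f(D_f-\lambda).$$
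Thus $\sum_f\zeta_f=0$. Let $S_e$ be the smaller component of $T-e$, and let $k_e\le n$ be its number of vertices. Define $Z_e=Z_e(\xi)=\pm\sum_{f\subset S_e}\zeta_f$, with the plus sign when $S_e$ contains the row of $e$.

The key estimate is proved in Appendix B.

**Lemma 11.** *For exponential costs:*

1. $\sum_e|Z_e|/(n\log n)\to2c_0$ *in probability;*
2. $\sum_e\sqrt{k_e}=O_P(n\log n)$*, and hence* $\sum_ek_e=O_P(n^{3/2}\log n)$*;*
3. $\max_e|Z_e|\le n^{2/3}$ *whp;*
4. $\sum_e|\zeta_e|$ *and* $\sum_{(i,j)\in T}(|U_i|+|U_j|)$ *are* $O_P(n)$*.*

**Proof of Theorem 8.** Fix any sequence $\tau=\tau_n\ge1$, and first take exponential costs. We may discard the event that some mark exceeds $L$ or that the marks sum to less than $n$.

*Linearization.* For $f=(i,j)$, let $p_f=e^{-u_i/\tau}$ and $q_f=e^{-v_j/\tau}$, with the shift chosen so that $\sum_f\xi_f(p_f-q_f)=0$. Taylor expansion gives
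$$n\tau(q_f-p_f)=D_f-\lambda+O(L/n).$$
Consider the matrix on $T$ with marginals $(\hat{\mathbf a},\hat{\mathbf b})$. If $S_e$ contains the row of $e$, its entry at $e$ is proportional to $\xi_ep_e+\sum_{f\subset S_e}\xi_f(p_f-q_f)$. Otherwise $p$ and $q$ are exchanged.

Let $\xi^e$ be $\xi$ with the mark of $e$ set to zero. This changes $\lambda$ by $O(L/n)$. By Lemma 3, UOT is exact if and only if
$$n\tau\,\xi_e>Z_e(\xi^e)+O(k_eL/n)\quad\text{for all }e\in T.\tag{7}$$

*Decoupling.* Let $\theta=n^{-1/4}$, and let $\hat\xi,\tilde\xi$ be independent mark vectors. By memorylessness, we can realize $\xi_e$ as $\hat\xi_e$ when $\hat\xi_e\le\theta$, and as $\theta+\tilde\xi_e$ otherwise. By Lemma 11(3), whp all right-hand sides of (7) are below $n\tau\theta$. So $\xi_e$ may be replaced by $\hat\xi_e$ on the left.

Given $(T,U)$, the differences $\xi_f-\tilde\xi_f$ are independent and centered, with variance $O(\theta)$. Applying this to the sum over $S_e$ and to the two sums defining $\lambda$ gives
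$$\mathbb E\big[\,|Z_e(\xi^e)-Z_e(\tilde\xi)|\ \big|\ T,U\big]\le L\big(\sqrt{\theta k_e}+k_e/n\big).$$
Both variables are independent of $\hat\xi_e$, whose density is at most one. Hence (7) and the event $\{n\tau\hat\xi_e>Z_e(\tilde\xi)\text{ for all }e\}$ differ with conditional probability at most
$$o_P(1)+\frac Ln\sum_e\big(\sqrt{\theta k_e}+k_e/n\big)=o_P(1),$$
by Lemma 11(2). Given also $\tilde\xi$, the latter event has probability exactly $\exp\big(-\sum_eZ_e(\tilde\xi)_+/(n\tau)\big)$.

Each edge $f$ lies on the row side of exactly $n-1$ other edges, one for each column not incident to $f$. If we used row sides in place of smaller sides, we would therefore get $\sum_eZ_e=(n-1)\sum_f\zeta_f=0$. This replacement changes $Z_e$ by at most $|\zeta_e|$. Thus
$$\sum_e(Z_e)_+=\tfrac12\sum_e|Z_e|+O_P(n)=(c_0+o_P(1))\,n\log n,$$
and consequently
$$\mathbb P(\text{exact}\mid T,U)-n^{-c_0/\tau}\to0\quad\text{in probability}.\tag{8}$$

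*Uniform costs.* The conditional probability in (8) is the same function of $(T,U)$ in both models. Since $1-x\le e^{-x}$, the density of $(T,U)$ under uniform costs is at most $\exp(\sum_{e\in T}C_e)$ times (6). It remains to show that $\sum_{e\in T}C_e$ is tight under uniform costs.

By Lemma 11(4), $n\,\mathbf{OT}$ is tight for exponential costs. Uniform costs are stochastically smaller, so it is tight for them too. Given $(C,T)$, the value $\mathbf{OT}$ has mean $\sum_{e\in T}C_e/(2n-1)$, and its second moment is at most twice its squared mean. By the Paley-Zygmund inequality, it exceeds half its mean with probability at least $1/8$. Tightness follows, and so does (8). ∎

## 5 Conclusion

A single UOT solution at finite $\tau$ determines the OT plan and distance exactly. The worst-case threshold is governed by the gaps between subset sums of the two measures. For random measures its order is at most $n^2$, and for random costs as well it is $\log n$. These results concern exact minimizers of (1). Theorem 8 uses the uniform law on the simplex through Lemma 4, and we have not determined the threshold for equal masses with random costs.

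## Appendix A. A Supplementary Lemma

We use two standard facts.

- Bernstein's inequality holds for sampling without replacement, with the variance of the corresponding sample with replacement (Hoeffding, 1963, Theorem 4).
- If $M$ integers, each at least $-1$, sum to $-m<0$, then a fraction $m/M$ of their orderings first reach $-m$ at step $M$. This is the cycle lemma (Pitman, 2006, Section 6.1).

**Lemma 12.** *Consider $M\asymp n$ items $(m_\alpha,g_\alpha)\in\mathbb Z_{\ge0}\times\mathbb R$, bounded by $L$. Put $K=\lfloor M/\sqrt{\log M}\rfloor$ and $Q=\sqrt{K\log M}$. Assume that:*

- $-L\le\sum(m_\alpha-1)\le-1$ *and* $\sum g_\alpha=O(Q)$*;*
- *a fraction of the items bounded away from zero has $m_\alpha=0$;*
- *the empirical second-moment matrix of $(m_\alpha-1,g_\alpha)$ tends to a positive definite $\Sigma$.*

*Draw items without replacement. Let $W_t=1+\sum(m_\alpha-1)$ and $G_t=\sum g_\alpha$, summed over the first $t$ draws. Let $k$ be the first zero of $W$. Then $\mathbb P(k>t)\lesssim t^{-1/2}$ for $t\le K$, and*
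$$\mathbb E|G_k|=\Big(\frac{\sqrt{\det\Sigma}}{\pi\Sigma_{11}}+o(1)\Big)\log M,\qquad\mathbb E\big[|G_k|;k>K\big]=o(\log M),\qquad\mathbb E\sqrt{|G_k|}=O(1).$$

**Proof.** For a large constant $A$, Bernstein's inequality gives, with probability at least $1-M^{-10}$,
$$\sum_{\text{first }K}(m_\alpha^2+g_\alpha^2)\le AK,\qquad\max_{t\le K}(|W_t|+|G_t|)\le AQ,\qquad\max_{t\le M}|G_t|\le A\sqrt{M\log M}.\tag{9}$$
The complement contributes negligibly to every expectation below.

*Tails.* Before time $k\wedge K$, the walk $W$ has negative drift and steps by $-1$ with probability bounded below. So $\mathbb EW_{k\wedge t}\le1$. Also, for some $c>0$ and all $0<\gamma\le1$, the stopped process $e^{-\gamma W_t}(1+c\gamma^2)^{-t}$ is a submartingale. This gives
$$e^{-\gamma}\le1-\mathbb P(k>t)\big(1-(1+c\gamma^2)^{-t}\big).$$
Taking $\gamma=t^{-1/2}$ proves the bound on $k$, and hence $\mathbb E(k\wedge t)\lesssim\sqrt t$.

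The steps of $G$ have bounded conditional variance and drift $O(Q/M)=O(K^{-1/2})$. Therefore $\mathbb EG_{k\wedge t}^2\lesssim\sqrt t$ for $t\le K$. Taking $t=\lceil x^2\rceil\wedge K$ gives
$$\mathbb P(|G_{k\wedge K}|>x)\lesssim1/x.\tag{10}$$
By (9), the event $k>K$ contributes $O(K^{-1/2}\sqrt{M\log M})=O(\log^{3/4}M)$ to both $\mathbb E|G_k|$ and $\mathbb E|G_{k\wedge K}|$. It contributes $o(1)$ to $\mathbb E\sqrt{|G_k|}$. With (10), this proves the last two claims.

*The constant.* Normalize the walk by
$$w=\frac W{\sqrt{\Sigma_{11}}},\qquad x=\frac{G-(\Sigma_{12}/\Sigma_{11})(W-1)}{\sqrt{\det\Sigma/\Sigma_{11}}}.$$
Up to time $k\wedge K$, its steps have conditional second-moment matrix $I+o(1)$. The expected total absolute drift of $x$ is $O(1)$. That of $w$ is $O((K+L\sqrt K)/M)=o(1)$, because its drift per step is $O((W_t+L)/M)$.

Fix a bound $L\to\infty$ on the steps. Put $\rho=L^2$ and $r=|w+\rho+ix|$, and define
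$$F=-\operatorname{Re}\Big[(w+\rho+ix)\log\frac{w+\rho+ix}\rho\Big]=x\arctan\frac x{w+\rho}-(w+\rho)\log\frac r\rho.$$
The function $F$ is harmonic, and $\Delta r=1/r$. Both functions have second derivatives $O(1/r)$ and third derivatives $O(1/r^2)$. In the rest of the proof, variables without a time index are evaluated at $k\wedge K$.

Taylor's formula for $r$, together with (10), gives
$$\mathbb E\sum_{t<k\wedge K}\frac1{r_t}\lesssim1+\mathbb E|x|+\mathbb Ew\lesssim\log M.$$
Now apply Taylor's formula to $F$. The terms of order two and three have conditional mean $o(1/r_t)$ at each step. The drift terms total $o(\log M)$, since $\partial_xF=O(1)$ and $\partial_wF=O(\log M)$. Initially $F=O(1)$, so $\mathbb EF=o(\log M)$.

On the other hand,
$$F=\frac\pi2|x|-w\log\frac r\rho+O\Big(w+\rho\log\Big(1+\frac{|x|}\rho\Big)\Big).$$
By (10), the error term has mean $O(\log\rho)=o(\log M)$. Furthermore, $\mathbb Ew=\Sigma_{11}^{-1/2}+o(1)$, and $w>0$ only if $k>K$. Values $w\le\sqrt K/\log M$ thus contribute $o(1)$ to $\mathbb Ew$, while $r\lesssim Q$ by (9). It follows that
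$$\mathbb E\Big[w\log\frac r\rho\Big]=\Big(\tfrac12\Sigma_{11}^{-1/2}+o(1)\Big)\log M.$$
Hence $\mathbb E|x|\sim\log M/(\pi\sqrt{\Sigma_{11}})$, which is the first claim. ∎

## Appendix B. Proof of Lemma 11

We cut $T$ into small pieces that can be reattached exchangeably, in the spirit of Nummelin's (1978) splitting. For simpler random trees, the growth $n\log n$ of sums of square roots of subtree sizes appears in Fill and Kapur (2004).

Condition on potentials satisfying Lemma 10, and fix $\delta\in(0,1)$. Constants may depend on $\delta$ until Section B.4.

### B.1 Decomposition into Pieces

Orient $T$ toward the lowest column, and let $\mathcal I=[1/5,2/5]$. For large $n$, every row with type in $\mathcal I$ is adjacent in $H$ to every column with type in $\mathcal I$. Call an arc *free* if it goes from such a row to such a column and its mark is at most $\delta$.

Replace the mark of each free arc by $\bar\xi=\mathbb E[\xi\mid\xi\le\delta]$. Until Section B.4, the quantities $\lambda,\zeta,Z$ refer to these modified marks.

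Deleting the free arcs leaves a root piece and $M$ other *pieces*, each topped by the tail of a free arc. The heads of free arcs, counted with multiplicity, are *slots*. A piece $\alpha$ has $m_\alpha$ slots and weight
$$g_\alpha=\sum_{f\subset\alpha}\zeta_f+\bar\xi\,(U_{\rm top}-\lambda)-\bar\xi\sum_{\text{slots }s\text{ of }\alpha}U_s.$$
The middle term is omitted for the root piece. The weights sum to zero.

The *limit piece* is defined as follows.

- Its top is a row whose type has density proportional to $1/(1-z)$ on $\mathcal I$.
- A vertex of type $y$ has $U=\psi(y)$. Its children lie on the opposite side, and their types form a Poisson process of intensity $dz/(1-z)$ on $(0,1-y)$.
- Arcs carry independent standard exponential marks. Free arcs become slots and are not expanded.
- We set $\lambda=0$.

**Lemma 13.** *Whp all pieces have at most $L$ vertices. In probability, $M/n\to\mu>0$ and $\lambda\to0$. Let $\Phi$ be a function of a piece which, along with its Lipschitz constant in $U$, is bounded by a polynomial in the size, the marks and $|U|$. Then $M^{-1}\sum_\alpha\Phi(\alpha)$ converges in probability to the mean of $\Phi$ for the limit piece, which is finite.*

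**Proof.** We work with a uniform mapping as in Lemma 9, whose arcs are independent. Let $P$ be the transition matrix of simple random walk on $H$.

*Sizes.* From any vertex, the walk steps to a type at most $1/2$ with probability at least $1/2-o(1)$. From there it can reach all types in $\mathcal I$. So it uses a free arc within four steps with probability bounded below. Stop each orbit at its first free arc, repetition or extreme vertex. With probability $1-n^{-\omega(1)}$, all stopped orbits have length at most $\ell=\lceil\log^2n\rceil$.

The neighbors of a vertex are the opposite vertices of highest degree. By reversibility, for $t\ge1$,
$$\sum_{x'}P^t(x',x)=d_x\,\big(P^t\tfrac1d\big)(x)\le n\,\big\|P\tfrac1d\big\|_\infty\le\sum_{x'}\frac1{d_{x'}}\le L.$$
Starting from a fixed vertex, expose the stopped orbits of $\ell$ further vertices one at a time, for at most $\ell$ steps each. An orbit follows $P$ until it meets an exposed vertex. So the expected number of $\ell$-tuples in which each orbit meets an earlier one is at most $(\ell(\ell+1)^2L)^\ell$. Stopped orbits in one piece meet, so Markov's inequality bounds all piece sizes by $L$ with probability $1-n^{-\omega(1)}$.

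The expected number of cycles is at most $\sum_{2\le t\le2n}\operatorname{tr}(P^t)/t\le L$, since $\operatorname{tr}P^t\le\operatorname{tr}P^2\le(\sum_x1/d_x)^2$. The bijection of Lemma 9 therefore changes at most $L$ arcs whp. This preserves the size bound and changes $\sum\Phi$ by at most $L$.

*Averages.* Explore the pieces below two random rows with types in $\mathcal I$. Consider a vertex of type $y\in[2n^{-0.1},1-n^{-0.1}]$. Its unexposed neighbors become children independently, one of type $z$ with probability $(1+O(n^{-0.3}))/(n(1-z))$. By Lemma 10 and Poisson approximation, these children can be coupled with the limit children, up to rounding of types, with failure probability $O(n^{-0.1})$. A child leaves the stated range of types with probability $O(n^{-0.1})$.

Thus the two pieces agree with two independent limit pieces, with potentials within $O(n^{-0.1})$, except with probability $Ln^{-0.1}$. Since this holds for every large $n$, the size, marks and potentials of the limit piece have stretched exponential tails. The first two moments of $n^{-1}\sum\Phi$ therefore converge, with vanishing variance.

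Finally, rows and columns have the same limiting law of arcs, and $D$ changes sign when they are exchanged. This gives $\lambda\to0$. ∎

Lemma 11(4) follows, since restoring the marks changes each of them by at most $\delta$ and leaves $\lambda=o_P(1)$.

### B.2 Covariance of a Piece

Write $\varsigma=1$ for rows and $\varsigma=-1$ for columns. In the limit model, give an arc whose tail has side $\varsigma$ and type $z$ the vector
$$\eta=\big(h(z),\ \xi D+\varsigma\phi(z)\big),\qquad h(z)=1-z.$$
By (5), the sum of $\eta$ over the arcs entering a vertex $(\varsigma,y)$ has mean $(h(y),\varsigma\phi(y))$.

On a free arc with head type $y$, we have $\eta=\eta_0(z)-(0,\bar\xi\psi(y))$, where $\eta_0=(h,\bar\xi\psi+\phi)$. The type $z$ has the law of the top of a piece, independently of $y$. Let $(\bar h,\bar g)=\mathbb E\eta_0$, and replace $\eta_0$ by this mean at the slots. Telescoping over a limit piece gives
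$$\big(\bar h(m-1),\ g+\bar g(m-1)\big)=(\eta_0(\text{top})-\mathbb E\eta_0)+\sum_x\Big(\sum_{\text{arcs into }x}\eta-\big(h(y_x),\varsigma_x\phi(y_x)\big)\Big).$$

In breadth-first order, the terms on the right are martingale differences. Every arc has its head in exactly one piece. By Lemma 13, $\mu$ times the mean measure of the arcs of the limit piece is therefore $dy\,dz/(1-z)$ on $\{y+z<1\}$, for each side of the head. In particular the martingale is bounded in $L^2$, and $\mathbb Em=1$.

The covariance of the top term thus restores exactly the covariance removed by averaging at the slots. The variance formula for Poisson sums gives
$$\mu\operatorname{Cov}\big(\bar h(m-1),\ g+\bar g(m-1)\big)=\sum_{\varsigma}\iint_{y+z<1}\mathbb E[\eta\eta^\top]\frac{dy\,dz}{1-z}=\begin{pmatrix}2/3&0\\0&2\sigma_\delta^2\end{pmatrix}.$$
The off-diagonal terms cancel between the two sides. Also $\sigma_\delta^2=\sigma^2-O(\delta^2)$, because the modification only removes the variance of the free marks.

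Hence the covariance $\Sigma$ of $(m-1,g)$ is positive definite, and
$$\frac{\sqrt{\det\Sigma}}{\pi\Sigma_{11}}=\frac{\sqrt3\,\sigma_\delta\bar h}\pi.\tag{11}$$

The same martingale shows that a vertex of type $y$ has on average $h(y)/\bar h$ slots below it within its piece. Let $\ell_s$ be the number of vertices on the path from slot $s$ to the top of its piece. By Lemma 13, in probability,
$$\frac1n\sum_s\ell_s\to\frac2{\bar h}\int_0^1h=\frac1{\bar h}.\tag{12}$$

### B.3 Summation over Subtrees

Condition on the pieces and slots, which determine $\lambda$. All assignments of the $M$ pieces to the $M$ slots that produce a tree are equally likely. List the pieces in breadth-first order and apply the cycle lemma. There are $m_0(M-1)!$ such assignments, where $m_0$ is the number of root slots.

Consider a slot $s$ outside the root piece. A specified subtree of $k$ pieces hangs from $s$ with probability $(M-k-1)!/(M-1)!$. So this subtree is generated exactly by sampling without replacement from the $M-1$ pieces other than the owner of $s$. Given the subtree, the remainder is a model of the same form.

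The hypotheses of Lemma 12 hold by Lemma 13 and Section B.2. Let $G_s$ be the total weight of the subtree at $s$. Then, uniformly in $s$,
$$\mathbb E|G_s|=\big(\sqrt3\,\sigma_\delta\bar h/\pi+o(1)\big)\log n.\tag{13}$$
By (9), whp all these weights are $O(\sqrt{n\log n})$. Looking one piece further down bounds the weights at root slots by $L\sqrt n$. The root slots are therefore negligible below, and $\max_e|Z_e|\le L\sqrt n$ whp.

*Concentration.* Put $G_s^*=|G_s|$ if the subtree has at most $K$ pieces, satisfies $\sum(m_\alpha^2+g_\alpha^2)\le AK$, and has $|G_s|\le AQ$. Otherwise put $G_s^*=0$. By Lemma 12 and (9), $\mathbb E(|G_s|-G_s^*)=o(\log n)$.

When $G_s^*>0$, Lemma 12 still applies after the subtree is removed, with the same $\Sigma$. For $s\ne s'$, the event that the two subtrees are disjoint thus contributes at most $(1+o(1))\,\mathbb E|G_s|\,\mathbb E|G_{s'}|$ to $\mathbb E\,G_s^*G_{s'}^*$.

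If $s$ lies below $s'$ and $G_{s'}^*>0$, then the owner of $s$ is drawn within $k\wedge K$ steps of the second exploration. This has conditional probability $O(\sqrt K/M)$. Nested subtrees therefore contribute $O(\log n\cdot Q\sqrt K/M)=O(\log n)$. The diagonal terms $s=s'$ are $O(Q\log n)$ each. Chebyshev's inequality, (12) and (13) now give
$$\frac1{n\log n}\sum_s\ell_s|G_s|\to\frac{\sqrt3\,\sigma_\delta}\pi\quad\text{in probability}.\tag{14}$$

*From slots to edges.* Let $e$ be the arc leaving a vertex $x$. Up to $|\zeta_e|$, the value $|Z_e|$ is the absolute sum of $\zeta$ below $x$. That sum equals $\sum G_s$, taken over the slots below $x$ in its piece, plus a term determined by the piece. These extra terms total $O_P(n)$ in absolute value, by Lemma 13. Therefore
$$\Big|\sum_e|Z_e|-\sum_s\ell_s|G_s|\Big|\le O_P(n)+\sum_\alpha|\alpha|\sum_{s\ne s'\text{ in }\alpha}\min(|G_s|,|G_{s'}|),$$
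where $|\alpha|$ is the number of vertices of $\alpha$.

Each minimum is at most $|G_s|-G_s^*+\sqrt{G_s^*|G_{s'}|}$. Two applications of Lemma 12 show that its mean is $o(\log n)$. Since $\sum_\alpha|\alpha|m_\alpha^2=O_P(n)$, the limit (14) also holds with $\sum_e|Z_e|$ on the left.

*Subtree sizes.* Let $V_s$ be the number of vertices below $s$. Up to time $K$, each drawn piece has bounded conditional mean size. For integers $t\le K$,
$$\mathbb P(V_s>t)\lesssim\mathbb P(k>t)+\mathbb E(k\wedge t)/t\lesssim t^{-1/2}.$$
Thus $\mathbb E\sqrt{V_s}\lesssim\log n+\sqrt{n/K}\lesssim\log n$. Subadditivity of the square root, (12) and Lemma 13 prove Lemma 11(2). That statement does not involve $\delta$.

### B.4 Restoring the Marks

Condition on $T$, the set of free arcs, and all other marks. Restoring the free marks adds independent centered variables bounded by $\delta$. On free arcs, $|D_f-\lambda|$ is whp bounded by an absolute constant. Hence $\lambda$ changes by $O_P(\delta/\sqrt n)$, and $\sum_e|Z_e|$ changes by
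$$O_P\Big(\delta\sum_e\sqrt{k_e}+\frac\delta{\sqrt n}\sum_ek_e\Big)=O_P(\delta\,n\log n),$$
with constants independent of $\delta$. Letting $n\to\infty$ and then $\delta\to0$ gives the limit $\sqrt3\,\sigma/\pi=2c_0$, which is Lemma 11(1).

By Hoeffding's inequality, whp no single $Z_e$ changes by more than $L\sqrt n$. This proves Lemma 11(3). ∎
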